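\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IQ}{\mathbb{Q}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{From Undecidability of Invariant Cones to Undecidability of Learning a Single Neuron by Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
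Learnability is known to be undecidable for hypothesis classes that are specified by arbitrary programs. This does not affect ordinary neural networks, whose sample complexity is finite. For them, the real uncertainty is whether training succeeds.

We prove that this is undecidable for the smallest non-linear network and the most common training algorithm: a single ReLU neuron, trained by stochastic gradient descent (SGD) on the square loss with noiseless data. The dimension is fixed, and so are all training examples but one. Depending on this one example, either SGD converges to zero loss with probability one from almost every initialization, or it fails with certainty on a fixed open cone of initializations. No algorithm tells the two cases apart. The same data work for every constant step size in $(0,1)$. Under Gaussian initialization, success probability $1$ cannot be distinguished from success probability at most $0.01$. It follows that the number of samples used by SGD has no computable bound, and that SGD can fail without this being provable in ZFC. The proof shows that the existence of an invariant cone inside a given half-space is undecidable for a fixed finite family of orthogonal projections onto half-spaces.
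\end{abstract}

\section{Introduction}

Anyone who proposes a learning method would like to know ``Will it learn?'' Caro \cite{Caro} showed that no general procedure answers this question. Given a program that evaluates a function class, one can neither compute nor always prove whether the class is learnable. He also stressed that this depends on the representation: from such a program, one cannot even tell whether the class is trivial or finite.

For the models of everyday machine learning, this obstacle is absent. A feedforward network with standard activation functions has finite sample complexity, and for ReLU networks the existence of weights fitting a finite data set is decidable. But a method consists of a model together with a training algorithm, and good weights are of no use if the algorithm does not find them. The question that remains is therefore ``Can we decide whether stochastic gradient descent learns this model from these data?''

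One might expect a positive answer at least for a single ReLU neuron and noiseless data. The model has no depth, recurrence or memory. A perfect fit can be found by linear programming. No SGD step increases the distance to any perfect fit, so that the dynamics are stable. Finally, the examples arrive in random order and the step size may be arbitrarily small, which seems to leave no way of running a computation.

We show that the answer is negative even in this case, in the sense of Turing as well as in the sense of G\"odel. The model, the loss, the algorithm and the initialization are the textbook ones. Only the data are constructed.

\subsection{Overview of the Results}

A ReLU neuron with weight vector $w\in\IR^d$ computes $x\mapsto\ip{w}{x}_+$, where $t_+=\max\{t,0\}$. A data set is \emph{realizable} if some neuron fits it exactly. At time $t$, SGD draws an example independently from a distribution of full support on the data set and takes a gradient step of size $\eta_t$ on its square loss. We call the step sizes \emph{admissible} if $\eta_t\in(0,1)$ and $\eta_t\log t\to\infty$. Every constant step size in $(0,1)$ is admissible.

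\begin{theorem}\label{ThmMain}
There are a dimension $d$, inputs $x_1,\ldots,x_k\in\IQ^d$, a non-empty open cone $U\subset\IR^d$, and a computable map $M\mapsto x_M\in\IQ^d$ on Turing machines, such that all inputs have norm at most $1$, the data set
\[
\cD_M=\{(x_1,0),\ldots,(x_k,0),(x_M,1)\}
\]
is realizable, and the following holds.
\begin{enumerate}
\item[(i)] Suppose that $M$ halts on the empty input. Then, for every sampling distribution of full support, all admissible step sizes, and every initialization that is not orthogonal to all of $x_1,\ldots,x_k$, SGD converges almost surely to a neuron that fits $\cD_M$ exactly.
\item[(ii)] Suppose that $M$ does not halt on the empty input. Then, for every order of the examples, all step sizes in $[0,1]$, and every initialization in $U$, the neuron outputs $0$ on $x_M$ at all times.
\end{enumerate}
\end{theorem}

We draw three consequences. First, for every $\gamma\in(0,1)$ it is undecidable, in a fixed dimension and under Gaussian initialization, whether SGD succeeds with probability $1$ or with probability at most $\gamma$ (Corollary \ref{CrlGaussian}). Second, even when SGD succeeds almost surely, the number of samples it needs is not bounded by any computable function of the data (Corollary \ref{CrlTime}). Third, for every consistent, recursively enumerable extension of ZFC there is an explicit data set on which SGD fails but the system cannot prove this (Corollary \ref{CrlGoedel}).

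\begin{figure}[ht]
\centering
\begin{tabular}{ccccccc}
$M$ halts & $\Rightarrow$ & some walk is negative & $\Rightarrow$ & the trap is $\{0\}$ & $\Rightarrow$ & SGD learns\\[2mm]
$M$ runs forever & $\Rightarrow$ & no walk is negative & $\Rightarrow$ & the trap has interior & $\Rightarrow$ & SGD can fail
\end{tabular}
\caption{The steps of the reduction. The three columns of arrows are Proposition \ref{PrpWalks}, Theorem \ref{ThmTrap}, and Subsection \ref{SbSctData}.}
\label{FigSteps}
\end{figure}

Figure \ref{FigSteps} shows the plan of the proof. An SGD step on an example with label $0$ moves the weights part of the way towards a half-space. The example with label $1$ has no effect as long as the neuron is inactive on it. The initializations from which it can never become active form a convex cone, which we call the \emph{trap}. Convexity is the reason why the step size plays no role.

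The main work is to show that non-triviality of the trap is undecidable. For products of general matrices, sign problems of this kind are well known to be undecidable, and we use a version in which the products are indexed by walks. A projection onto a half-space, however, changes only one scalar. Applying one matrix therefore takes many steps, and random sampling will interleave the steps belonging to different matrices in every possible way. We add coordinates that record each such interleaving. We then prove that the record always outweighs the error caused, although it is itself subject to projections and all coordinates shrink towards zero.

\subsection{Related Work}

\cite{Caro} proved G\"odel and Turing undecidability of PAC learning, online learning and teaching for computable classes, and asked whether undecidability can be reached through algorithmic properties instead of complexity measures. Our result goes in this direction, with convergence as the algorithmic property. \cite{Schaefer,Sterkenburg} studied the arithmetical complexity of learnability, and \cite{BenDavid} found a learning problem whose learnability is independent of ZFC. \cite{Sehra} showed that underfitting is undecidable when the learning algorithm is an arbitrary program. In contrast, \cite{Kratsios} showed that all feedforward networks definable in an o-minimal structure have finite sample complexity. In our setting, both the class and the algorithm are fixed, and the class is learnable.

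\cite{Soltanolkotabi,YehudaiShamir} gave conditions on the input distribution under which gradient methods learn a realizable ReLU neuron. \cite{YehudaiShamir} also showed that some condition is necessary, by a distribution on orthogonal directions in which the neuron is inactive from the start. We borrow the use of orthogonal copies to amplify the failure probability. Our result implies that no decidable condition on the data is both necessary and sufficient.

\cite{CRW} is the closest work on the computational power of a standard training method. It shows that online gradient descent can encode polynomial-space computations, for example for soft-margin support vector machines, when the examples are presented in a prescribed order. \cite{AbbeSandon} showed that SGD emulates every polynomial-time learning algorithm, on a network and from an initialization designed for this purpose. \cite{CAH} proved that there are inverse problems for which accurate networks exist but cannot be computed. To our knowledge, undecidability of the success of SGD was not previously known for a fixed standard model with independently sampled data.

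\cite{SiegelmannSontag} simulated Turing machines by recurrent networks. Undecidability of stability is known for saturated linear systems \cite{BBKT} and, recently, for homogeneous polynomial vector fields \cite{SLL}. \cite{Protasov} proved that the existence of a common invariant cone is undecidable for general rational matrices. In these results the dynamics can be designed freely, whereas we only have projections onto half-spaces. Our starting point, Proposition \ref{PrpWalks}, combines Mihailova's construction \cite{Mihailova} with the tensor-square argument familiar from probabilistic and quantum automata (see, e.g., \cite{BJKP}). Hiding a signed matrix inside a positive one goes back to \cite{Turakainen}. The monotonicity of the distance to solutions is classical for relaxation methods \cite{Agmon,MotzkinSchoenberg}.

\subsection{Structure of the Paper}

Section \ref{SctPrelim} defines the learning problem and proves two lemmas on half-space projections. Section \ref{SctTrap} contains the construction. Section \ref{SctSGD} derives Theorem \ref{ThmMain} and its consequences. Section \ref{SctConclusion} discusses limitations and open questions. Appendix \ref{AppProofs} contains the proof of Proposition \ref{PrpWalks}, and Appendix \ref{AppFacts} states the results from group theory and logic that we use.

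\section{Preliminaries on Learning a Single Neuron}\label{SctPrelim}

\subsection{The ReLU Neuron and Stochastic Gradient Descent}

A \emph{data set} is a finite list of examples $(x_i,y_i)\in\IR^d\times\{0,1\}$ with $\|x_i\|_2\leq 1$. A vector $w$ is an \emph{interpolant} if $\ip{w}{x_i}_+=y_i$ for all $i$. Thus, realizability means that an interpolant exists. The loss on example $i$ is $\frac12(\ip{w}{x_i}_+-y_i)^2$. As usual, the derivative of $t_+$ at $0$ is taken to be $0$.

\begin{definition}[Stochastic gradient descent]\label{DffSGD}
Let $g_i(w)=\ip{w}{x_i}-y_i$ if $\ip{w}{x_i}>0$, and $g_i(w)=0$ otherwise. Given an initialization $w_0$, step sizes $\eta_t$, and independent indices $i_0,i_1,\ldots$ drawn from a fixed distribution of full support, SGD is the iteration
\[
w_{t+1}=w_t-\eta_t\,g_{i_t}(w_t)\,x_{i_t}.
\]
We say that SGD \emph{learns} if $w_t$ converges to an interpolant.
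\end{definition}

The interpolants are the solutions of the linear constraints $\ip{w}{x_i}=1$ for $y_i=1$ and $\ip{w}{x_i}\leq0$ for $y_i=0$. So the learning task itself is easy, both statistically and computationally.

\subsection{Half-Space Projections and Traps}

Let $V$ be a finite-dimensional real inner product space and let $\cE\subset V\setminus\{0\}$ be finite. For $e\in\cE$, the orthogonal projection onto the half-space $\{u:\ip{e}{u}\leq0\}$ is
\[
\Pi_e u=u-\frac{\ip{e}{u}_+}{\ip{e}{e}}\,e .
\]
We call $\ip{e}{u}$ the \emph{excess} of $e$ at $u$. A set is \emph{invariant} if every $\Pi_e$ maps it into itself. The \emph{orbit} $O(u)$ is the smallest invariant set containing $u$. The dual cone of $X\subseteq V$ is $X^*=\{u:\ip{v}{u}\geq0\text{ for all }v\in X\}$.

\begin{definition}[Trap]
For $\ell\in V$, the \emph{trap} $K(\cE,\ell)$ is the set of all $u\in V$ such that $\ip{\ell}{v}\geq0$ for every $v\in O(u)$.
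\end{definition}

The maps $\Pi_e$ are not linear. Nevertheless, the roles of $u$ and $\ell$ can be exchanged.

\begin{lemma}\label{LmmDuality}
The trap $K=K(\cE,\ell)$ equals $O(\ell)^*$. Both $K$ and $K^*$ are closed convex invariant cones, and $\ell\in K^*$.
\end{lemma}
\begin{proof}
If $\ip{e}{u}\leq0$ or $\ip{e}{v}\leq0$, then $\ip{v}{\Pi_eu}\geq\ip{v}{u}$. Otherwise, $\ip{v}{\Pi_eu}=\ip{\Pi_ev}{u}$. Hence the dual cone of an invariant set is invariant. In particular, $O(\ell)^*$ is invariant. It lies in $\{u:\ip{\ell}{u}\geq0\}$ and therefore in $K$. Conversely, $K$ is invariant by definition. So $K^*$ is invariant and contains $\ell$. This gives $O(\ell)\subseteq K^*$, that is, $K\subseteq O(\ell)^*$.
\end{proof}

The next lemma produces points of an invariant set without specifying a sequence of projections.

\begin{lemma}\label{LmmDescent}
Let $X$ be closed, convex and invariant, and let $v$ be orthogonal to all elements of $\cE'\subseteq\cE$. If $v+\sum_{e\in\cE'}h_ee\in X$ for some $h\geq0$, then $v\in X$.
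\end{lemma}
\begin{proof}
Choose such an $h$ with minimal $\sum_e h_e$, and let $q=\sum_eh_ee$. If $q\neq0$, then $0<\ip{q}{q}=\sum_eh_e\ip{e}{v+q}$. So some $e$ with $h_e>0$ has positive excess at $v+q$. By invariance and convexity, $h_e$ can be decreased, a contradiction.
\end{proof}

\section{Undecidability of Non-Triviality of Traps}\label{SctTrap}

This section proves the geometric statement behind Theorem \ref{ThmMain}.

\begin{theorem}\label{ThmTrap}
There are a space $V=\IR^D$ with an inner product given by a rational matrix, a finite spanning set $\cE\subset\IQ^D\setminus\{0\}$, a non-empty open cone $U_0\subset V$, a vector $u^*\in\IQ^D$, and a computable map $M\mapsto\ell_M\in\IQ^D$ with the following properties.
\begin{enumerate}
\item[(a)] $\ip{e}{u^*}<0$ for all $e\in\cE$, and $\ip{\ell_M}{u^*}<0$ for all $M$.
\item[(b)] If $M$ does not halt on the empty input, then $U_0\subseteq K(\cE,\ell_M)$.
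\item[(c)] If $M$ halts on the empty input, then $K(\cE,\ell_M)=\{0\}$.
\end{enumerate}
\end{theorem}

Throughout this section, $\|\cdot\|$ is the $\ell_1$-norm, $[m]=\{1,\ldots,m\}$, $\one$ and $J$ are the all-ones vector and matrix, and $\one_X$ is the indicator vector of $X$. Inequalities between vectors are entrywise.

\subsection{The Construction}

We start from a sign problem for matrix products. Suppose that matrices $W_{ab}$ are given for all distinct $a,b\in[m]$. A \emph{walk} is a sequence $\mathbf a=(a_0,\ldots,a_p)$ in $[m]$ with $p\geq0$, $a_0=1$, and $a_i\neq a_{i+1}$ for all $i$. It is \emph{closed} if $a_p=1$. Its matrix is $W(\mathbf a)=W_{a_pa_{p-1}}\cdots W_{a_1a_0}$.

\begin{proposition}\label{PrpWalks}
There are $m\geq3$, $n\geq2$, matrices $W_{ab}\in\IQ^{n\times n}$, a vector $s\in\IQ^n$, and a computable map $M\mapsto f_M\in\IQ^n$ such that:
\begin{enumerate}
\item[(a)] $W_{ba}=W_{ab}^\top$, $W_{ab}\one=0$, and every row of $W_{ab}$ has $\ell_1$-norm at most $1$.
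\item[(b)] $\one^\top s=\one^\top f_M=0$, $\|s\|_\infty\leq1$, and $\|f_M\|_\infty\leq\frac12$.
\item[(c)] Call $s^\top W(\mathbf a)f_M$ the \emph{value} of a closed walk $\mathbf a$. For every $M$, some closed walk has positive value. Some closed walk has negative value iff $M$ halts on the empty input.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{AppProofs}.
\end{proof}

Let $N=mn$. We call the elements of $[N]$ \emph{cells} and divide them into \emph{banks} $B_1,\ldots,B_m$ of size $n$. We set $B_0=\emptyset$. The index of the bank containing $j$ is $\beta(j)$, and $S[a]\in\IR^n$ is the restriction of $S\in\IR^N$ to $B_a$. Let $W$ be the symmetric $N\times N$ matrix with blocks $W_{ab}$ and zero diagonal blocks. When $s$ or $f_M$ is used as a vector in $\IR^N$, it is placed on $B_1$ and extended by zero. Define
\begin{equation}\label{EqParameters}
\theta=\frac1{2(m+1)},\quad \alpha=\frac{\theta}{32nN},\quad \mu=\frac{\alpha}{4(m+1)},\quad \kappa=\frac{\mu}{8n},\quad \kappa'=(m+1)\kappa .
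\end{equation}
Fix a rational $0<\varepsilon\leq\theta/16$ so small that $I+\varepsilon W$ is invertible and all entries of
\[
A=\alpha J+I-(I+\varepsilon W)^{-1}
\]
lie in $[\alpha/2,2\alpha]$. Finally, fix a rational $0<\delta\leq\theta\kappa/(64N)$ that is small enough for Lemma \ref{LmmReadout}. None of these choices depends on $M$.

Let $L=I-A$. Since $2\alpha N\leq\frac12$, the matrix $L$ is positive definite, $L^{-1}=\sum_{p\geq0}A^p$ has positive entries, and both $L$ and $L^{-1}$ have $\ell_1$ operator norm at most $2$. Let $G=I-\theta J\in\IQ^{(m+1)\times(m+1)}$. This matrix is also positive definite and has $\ell_1$ operator norm at most $2$.

\begin{definition}\label{DffConstruction}
The space $V$ consists of the \emph{states} $u=(c,S)$ with \emph{registers} $c=(c_0,\ldots,c_m)\in\IR^{m+1}$ and with $S\in\IR^N$. The inner product is
\[
\ip{(c,S)}{(c',S')}=c^\top Gc'+S^\top LS' .
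\]
The \emph{load} of a state is $R=LS$. The set $\cE$ consists of the vectors
\[
C_a=(\one_{\{a\}},-\one_{B_a}),\qquad D_{a,j}=(-\nu_{a,j},\one_{\{j\}})\qquad(0\leq a\leq m,\ j\notin B_a),
\]
where $\nu_{a,j}\in\IQ^{m+1}$ has entry $\kappa$ in every position $b\neq a$. Its entry in position $a$ is $0$ if $a\geq1$, and $\varepsilon\delta s_j$ if $a=0$. The state $\ell_M$ has $c=0$ and load $\one_{B_1}+f_M$.
\end{definition}

We view a projection as a motion $u-he$ in which the time $h$ increases from $0$ until the excess of $e$ vanishes. The excesses and the rates of change are as follows.
\begin{equation}\label{EqRules}
\begin{array}{l|l|l}
 & \text{excess} & \text{motion}\\ \hline
C_a & c_a-\theta\sum_bc_b-\sum_{j\in B_a}R_j & \dot c=-\one_{\{a\}},\quad \dot S=\one_{B_a}\\[1mm]
D_{a,j} & R_j-\nu_{a,j}^\top Gc & \dot c=\nu_{a,j},\quad \dot S=-\one_{\{j\}}
\end{array}
\end{equation}

Let $S^\circ$ be obtained from $S$ by subtracting, in each bank, the mean over that bank. The blocks of $W$ have zero row and column sums. So $R=LS$ implies $S^\circ=R^\circ+\varepsilon WR$. In particular, if $R$ is supported on $B_b$, then
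\begin{equation}\label{EqTransfer}
S^\circ[b]=R^\circ[b],\qquad S^\circ[a]=\varepsilon W_{ab}S^\circ[b]\quad\text{for }a\in[m]\setminus\{b\}.
\end{equation}
We also need the linear functional
\[
\zeta(c,S)=c_0+\varepsilon\delta\,s^\top S[1],
\]
and the vector $Z\in V$ with $\zeta=\ip{Z}{\cdot\,}$. By \eqref{EqRules}, $\zeta$ is conserved by all $D_{0,j}$ and by $C_1,\ldots,C_m$. It changes at a non-zero rate under $C_0$ and under all $D_{a,j}$ with $a\geq1$.

\begin{remark}
The intended behaviour of the orbit of $\ell_M$ is the following. The load sits in one bank $B_b$. The projections along $D_{a,j}$, for one fixed $a$, remove all load outside $B_a$ and leave a small part of it in $B_a$. By \eqref{EqTransfer}, this applies $W_{ab}$. The choice $a=0$ removes all load and writes a multiple of the value of the walk into $c_0$.

Moving load towards $B_a$ raises every register except $c_a$. A register can be cleared only if its bank is empty. After a complete move, all registers can therefore be cleared. After a mixture of two different moves, the register of the occupied bank stays positive.
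\end{remark}

\subsection{Non-Halting Machines Give Large Traps}

We now control the entire orbit of $\ell_M$, including all unintended behaviour. For $a\in[m]$, let
\[
\Sigma_a=\{0\}\cup\{\delta\,W(\mathbf a)s:\mathbf a\text{ is a walk ending in }a\}\subset\IR^n .
\]
Every $\sigma\in\Sigma_a$ satisfies $\one^\top\sigma=0$ and $\|\sigma\|_\infty\leq\delta$. Moreover, $W_{ba}\Sigma_a\subseteq\Sigma_b$ for $b\neq a$.

Loads may become negative along the orbit. We therefore split $S$ into a part with non-negative load and an error term.

\begin{definition}\label{DffSound}
A \emph{splitting} of a state $(c,S)$ is a pair $\rho,\xi\in\IR^N$ with $\rho\geq0$ and $S=L^{-1}\rho+\xi$. Thus $R=\rho+\xi-A\xi$. Put
\[
r_a=\sum_{j\in B_a}\rho_j,\qquad \tau_j=c_{\beta(j)}+\frac\kappa2\rho_j,\qquad Q=\|c\|+\kappa'\sum_j\xi_j .
\]
The splitting is \emph{sound} if the following inequalities hold.
\begin{enumerate}
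\item[(S1)] $\zeta(c,S)\geq0$, and $c_a+\inf_{\sigma\in\Sigma_a}\sigma^\top S[a]\geq0$ for all $a\in[m]$.
\item[(S2)] $-c_{\beta(j)}/n\leq\xi_j\leq2c_{\beta(j)}$ for all cells $j$.
\item[(S3)] $\tau_i\geq\mu Q$ and $\tau_i\geq-\theta\xi_j/8$ for all cells $i,j$.
\item[(S4)] $c_a+c_b\geq\kappa\min\{r_a,r_b\}$ for all distinct $a,b\in[m]$.
\item[(S5)] $c_0+\frac{3\delta}{\kappa}c_b+2\delta\sum_{a\neq b}r_a\geq0$ for all $b\in[m]$.
\end{enumerate}
A state is \emph{sound} if it has a sound splitting.
\end{definition}

Condition (S1) says that the registers compensate for any negative value, and (S4) says that occupying two banks is recorded. The remaining conditions bound side effects.

\begin{lemma}\label{LmmBounds}
A sound splitting satisfies $c_1,\ldots,c_m\geq0$ and
\[
\|\xi\|\leq2n\|c\|,\qquad \tfrac12\|c\|\leq Q\leq2\|c\|,\qquad \sum_{b=0}^mc_b\geq\tfrac12\|c\| .
\]
\end{lemma}
\begin{proof}
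Condition (S2) gives $c_1,\ldots,c_m\geq0$ and the bound on $\xi$. The bounds on $Q$ follow from $2n\kappa'\leq\frac12$. Choose $b\in[m]$ with maximal $r_b$. By (S4), $r_a\leq\|c\|/\kappa$ for $a\neq b$. So (S5) gives $-c_0\leq(3+2m)(\delta/\kappa)\|c\|\leq\frac14\|c\|$, which implies the last claim.
\end{proof}

\begin{proposition}\label{PrpSound}
The set of sound states is invariant.
\end{proposition}
\begin{proof}
Consider a motion from a sound state along some $e\in\cE$. The excess of $e$ is strictly positive until the motion ends. We divide the motion into at most two stages, during each of which the splitting changes linearly in time. Conditions (S1)--(S5) say that finitely many continuous functions, their \emph{slacks}, are non-negative. By considering the last time up to which they all hold, it suffices to show the following. Whenever the splitting is sound and the excess is positive, each slack is either strictly positive or non-decreasing for a short time.

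\medskip\noindent
\emph{Motion along $D_{a,j}$.} In the first stage we keep $\xi$ fixed and let $\dot\rho=-\one_{\{j\}}+A\one_{\{j\}}$. This stage lasts as long as $\rho_j>0$. In the second stage we keep $\rho$ fixed, with $\rho_j=0$, and let $\dot\xi=-\one_{\{j\}}$. Thus $\rho\geq0$ throughout. In both stages, $\dot c_b=\kappa$ for $b\neq a$, none of $c_1,\ldots,c_m$ decreases, and $\|c\|$ grows at rate at most $\kappa'$.

\emph{(S1).} If $a\geq1$, then $c_a$ and $S[a]$ are constant. For $b\in[m]\setminus\{a\}$, each $c_b+\sigma^\top S[b]$ has rate at least $\kappa-\delta\geq0$. The functional $\zeta$ is constant if $a=0$ and has rate at least $\kappa-\delta$ otherwise.

\emph{(S4).} The left side grows at rate at least $\kappa$. Each $r_b$ grows at rate at most $2\alpha n\leq1$.

\emph{(S5).} The sum over the banks has rate at least $-1$. So the slack has rate at least $\kappa-2\delta\geq0$ if $a\geq1$, and at least $-\delta+3\delta-2\delta=0$ if $a=0$.

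\emph{(S3), first inequality.} In the first stage, $\dot\tau_i\geq\kappa/2$ for $i\notin B_a$, and $\dot\tau_i=\kappa A_{ij}/2\geq\kappa\alpha/4$ for $i\in B_a$. The right side grows at rate at most $\mu\kappa'=\kappa\alpha/4$. In the second stage, no $\tau_i$ decreases and $Q$ does not increase.

\emph{(S2) and the second inequality of (S3).} All these slacks are non-decreasing, except for the lower bounds on $\xi_j$ in the second stage. There, let $\tau=\min_i\tau_i\geq0$. Since $\rho_j=0$ and the excess is positive, (S3) and Lemma \ref{LmmBounds} give
\[
\xi_j>(A\xi)_j+\nu_{a,j}^\top Gc\geq-2\alpha N\cdot\frac{8\tau}{\theta}-2\kappa\|c\|\geq-\Big(\frac{16\alpha N}{\theta}+\frac{4\kappa}{\mu}\Big)\tau=-\frac\tau n .
\]
As $\tau\leq\tau_j=c_{\beta(j)}$ and $\tau\leq\tau_i$ for all $i$, the lower bounds on $\xi_j$ hold strictly.

\medskip\noindent
\emph{Motion along $C_a$.} We keep $\rho$ fixed and let $\dot\xi=\one_{B_a}$. Write $\xi_a^+=\sum_{j\in B_a}(\xi_j)_+$. We first show that a positive excess implies
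\begin{equation}\label{EqKey}
c_a>\frac\theta8\|c\|+\frac12r_a+\frac12\xi_a^+ .
\end{equation}
For $a=0$, this follows from $c_0>\theta\sum_bc_b\geq\theta\|c\|/2$. For $a\geq1$, (S2) and $(A\xi)_j\leq2\alpha\|\xi\|\leq4\alpha n\|c\|$ give
\[
c_a>\theta\sum_bc_b+\sum_{j\in B_a}R_j\geq\frac\theta2\|c\|+r_a+\xi_a^+-c_a-4\alpha n^2\|c\| ,
\]
and \eqref{EqKey} follows from $4\alpha n^2\leq\theta/8$.

\emph{(S2).} Only cells $j\in B_a$ are affected. For them, $\xi_j+c_a/n$ increases, and $\xi_j\leq\xi_a^+<2c_a$.

\emph{(S3).} Since $c_a>0$, we have $\dot Q\leq-1+\kappa'n<0$. No $\xi_j$ decreases. So the slacks with $i\notin B_a$ are non-decreasing. For $i\in B_a$ we have $\tau_i\geq c_a>\theta\|c\|/8$. This is at least $\mu Q$, because $\mu\leq\theta/16$, and at least $-\theta\xi_j/8$, by (S2).

\emph{(S4).} The inequalities that involve $c_a$ are strict, since $c_a>r_a/2\geq\kappa r_a$.

\emph{(S5).} If $a=0$, all inequalities are strict because $c_0>0$. If $a\geq1$, only the one with $b=a$ is affected. From $\zeta\geq0$ we get $c_0\geq-\delta\|S\|\geq-\delta(2\|\rho\|+2n\|c\|)$. So its slack is at least
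\[
\delta\Big(\frac3\kappa c_a-2r_a-2n\|c\|\Big),
\]
which is positive by \eqref{EqKey} and $\kappa\leq\theta/(128n)$.

\emph{(S1).} The vectors $s$ and $\sigma$ have sum zero. So only the inequality that contains $c_a$ is affected. If $a=0$, then $\delta s\in\Sigma_1$ gives $\zeta\geq c_0-\varepsilon c_1$, which is positive by \eqref{EqKey}.

Let $a\geq1$. Choose $b\in[m]\setminus\{a\}$ with maximal $r_b$. By (S4), $r_{b'}\leq\|c\|/\kappa$ for $b'\notin\{a,b\}$. Let $S'$ be the vector whose load agrees with $\rho$ on $B_b$ and vanishes elsewhere. Then
\[
\delta\|S-S'\|\leq\delta\Big(2r_a+\frac{2m}{\kappa}\|c\|+2n\|c\|\Big)\leq\frac12r_a+\frac\theta{16}\|c\| .
\]
For $\sigma\in\Sigma_a$, equation \eqref{EqTransfer} gives $\sigma^\top S'[a]=\varepsilon(W_{ba}\sigma)^\top S'[b]$. Since $W_{ba}\sigma\in\Sigma_b$, condition (S1) for $b$ yields
\[
\sigma^\top S[a]\geq\varepsilon(W_{ba}\sigma)^\top S[b]-\delta\|S-S'\|\geq-\varepsilon c_b-\delta\|S-S'\|\geq-\frac\theta8\|c\|-\frac12r_a .
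\]
This bound does not depend on $\sigma$. So the slack is positive by \eqref{EqKey}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmTrap}(b)]
Suppose that $M$ does not halt, so that no closed walk has negative value. Split $\ell_M$ by $\rho=\one_{B_1}+f_M$ and $\xi=0$. Conditions (S2)--(S5) are immediate. The transpose of the matrix of a closed walk is the matrix of the reversed walk. Hence $\sigma^\top f_M\geq0$ for all $\sigma\in\Sigma_1$. By \eqref{EqTransfer}, $\sigma^\top S[a]$ equals $\sigma^\top f_M$ for $a=1$ and $\varepsilon(W_{1a}\sigma)^\top f_M$ for $a\neq1$. This gives (S1), including $\zeta\geq0$. By Proposition \ref{PrpSound}, every state in $O(\ell_M)$ is sound.

Consider the linear functional $\phi(c,S)=\sum_jR_j+(8n+2)\sum_bc_b$. On a sound state, Lemma \ref{LmmBounds} gives
\[
\phi(c,S)\geq\|\rho\|-4n\|c\|+(4n+1)\|c\|=\|\rho\|+\|c\|\geq\frac{\|c\|+\|S\|}{2n+1}.
\]
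So there is an open neighbourhood of the vector representing $\phi$ whose elements have non-negative inner product with all sound states. Let $U_0$ be the set of positive multiples of these elements. It does not depend on $M$. By Lemma \ref{LmmDuality}, $U_0\subseteq O(\ell_M)^*=K(\cE,\ell_M)$.
\end{proof}

\subsection{Halting Machines Give Trivial Traps}

In this subsection, $K=K(\cE,\ell_M)$. We follow the intended behaviour inside $K^*$ by means of Lemma \ref{LmmDescent}. This requires non-negative combinations of elements of $\cE$.

\begin{lemma}\label{LmmCombination}
Let $X\subseteq[N]$ and choose $a(j)\in[m]\setminus\{\beta(j)\}$ for each $j\in X$. Assume that $X=[N]$, or that $X=[N]\setminus B_a$ and $a(j)=a$ for all $j\in X$. For every $T\in\IR^N$ supported on $X$, there is $h\in\IR^X$ such that
\[
(0,T)=\sum_{j\in X}h_jD_{a(j),j}+\sum_{b=0}^mh'_bC_b,\qquad\text{where}\quad h'_b=\kappa\sum_{j\in X:\,a(j)\neq b}h_j .
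\]
If $T\geq0$, then $h_j\geq T_j$ for all $j\in X$. If $\delta$ is replaced by $0$, the same holds with $X=[N]$ and $a(j)=0$ for all $j$.
\end{lemma}
\begin{proof}
The registers cancel by the definition of $h'$. In the second case $h'_a=0$, so both sides vanish on $B_a$. The remaining equations are $h_j=T_j+h'_{\beta(j)}$ for $j\in X$. They have the form $h=T+Hh$ for a non-negative matrix $H$ with row sums at most $\kappa N<1$. Take $h=\sum_{p\geq0}H^pT$.
\end{proof}

We call a state \emph{clean in bank $b$} if $c=0$ and its load is positive on $B_b$ and zero elsewhere. The state $\ell_M\in K^*$ is clean in bank $1$.

\begin{lemma}\label{LmmStep}
If $(0,S)\in K^*$ is clean in bank $b$ and $a\in[m]\setminus\{b\}$, then $K^*$ contains a state $(0,S')$ that is clean in bank $a$ and satisfies $S'^\circ[a]=\varepsilon W_{ab}S^\circ[b]$.
\end{lemma}
\begin{proof}
Let $X=[N]\setminus B_a$ and $R=LS$. Define $T$ to be $(L_{XX})^{-1}R_X$ on $X$ and zero on $B_a$, where the subscripts denote restriction to $X$. The Neumann series shows that $T$ is positive on $X$. Put $S'=S-T$. Its load $R-T+AT$ vanishes on $X$ and is positive on $B_a$. By \eqref{EqRules}, $(0,S')$ is orthogonal to all $D_{a,j}$ and to all $C_{b'}$ with $b'\neq a$. By Lemma \ref{LmmCombination}, $(0,T)$ is a non-negative combination of these vectors. So $(0,S')\in K^*$ by Lemma \ref{LmmDescent}. Finally, $S'[a]=S[a]$, and \eqref{EqTransfer} applies.
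\end{proof}

\begin{lemma}\label{LmmReadout}
For all sufficiently small $\delta>0$, independently of $M$, every clean $u\in K^*$ satisfies $\zeta(u)Z\in K^*$.
\end{lemma}
\begin{proof}
Let $\cE_0$ consist of the $N+m$ vectors $D_{0,j}$ and $C_1,\ldots,C_m$. They are orthogonal to $Z$. Let $u_i=(0,L^{-1}\one_{\{i\}})$ for $i\in[N]$.

First take $\delta=0$. By Lemma \ref{LmmCombination}, $\cE_0$ spans $\{c_0=0\}=Z^\perp$, so $\cE_0\cup\{Z\}$ is a basis of $V$. Since $L^{-1}$ has positive entries, the same lemma shows that each $u_i$ has a strictly positive coefficient on every element of $\cE_0$. Both properties persist for small $\delta>0$, by continuity.

A clean state $u$ is a non-negative combination of the $u_i$. So it is the sum of $\zeta(u)Z/\ip{Z}{Z}$ and a non-negative combination of $\cE_0$. Now apply Lemma \ref{LmmDescent}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmTrap}(c)]
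Apply Lemma \ref{LmmStep} along a closed walk of length $p$, starting from $\ell_M$. We obtain a clean state in $K^*$ on which $\zeta$ equals $\varepsilon^{p+1}\delta$ times the value of the walk. If $M$ halts, both signs occur. So $Z,-Z\in K^*$ by Lemma \ref{LmmReadout}, which means that $\zeta$ vanishes on $K$. As $K$ is invariant, no projection can change $\zeta$ on $K$. Therefore, $C_0$ and all $D_{a,j}$ with $a\geq1$ have non-positive excess everywhere on $K$.

Let $u\in K$. Among the points of $K$ of the form $u-\sum_{b=1}^mh_bC_b$ with $h\geq0$, choose a point $u'$ that minimizes $\ip{u'}{u'}$. A projection with positive excess decreases this quantity. So $C_1,\ldots,C_m$ have non-positive excess at $u'$ as well.

Now use Lemma \ref{LmmCombination} with $X=[N]$ and any $a(j)\in[m]\setminus\{\beta(j)\}$. It shows that the vectors $D_{a(j),j}$ and $C_0,\ldots,C_m$ span $V$. The $S$-part of $\ell_M$ is positive, so $\ell_M$ is a combination of these vectors in which all coefficients are strictly positive. Each of them has non-positive inner product with $u'$, while $\ip{\ell_M}{u'}\geq0$. Hence all these inner products vanish, and $u'=0$.

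Thus $u=\sum_{b=1}^mh_bC_b$ with $h\geq0$. For each $b\in[m]$, Lemma \ref{LmmStep} provides a state $v\in K^*$ that is clean in bank $b$. If $R$ is its load, then $0\leq\ip{v}{u}=-h_b\sum_{j\in B_b}R_j$. So $h_b=0$ for all $b$, and $u=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmTrap}(a)]
We have just seen, without using that $M$ halts, that $\cE$ spans $V$. Define $u^*=(c,S)$ by $Gc=-2n\one$ and $LS=-\one$. The excess of $C_a$ is at most $-n$, and that of $D_{a,j}$ is at most $-1+2n\kappa'<0$. All entries of $S$ are negative, so $\ip{\ell_M}{u^*}=(\one_{B_1}+f_M)^\top S<0$.
\end{proof}

\section{Undecidability of Learning by Stochastic Gradient Descent}\label{SctSGD}

\subsection{From Traps to Training Data}\label{SbSctData}

We first pass to the standard inner product. A rational positive definite quadratic form is a positive rational combination of $D$ squares of rational linear forms. Every positive rational number is a sum of four rational squares. So there is a linear isometry $\iota:V\to\IR^d$ with a rational matrix, where $d=4D$.

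\begin{definition}
The inputs $x_1,\ldots,x_k$ are the vectors $\iota(e)$, $e\in\cE$, and the input $x_M$ is $-\iota(\ell_M)$, each multiplied by a positive rational number so that its Euclidean norm is at most $1$. The cone $U$ is $\iota(U_0)+\iota(V)^\perp$.
\end{definition}

By Theorem \ref{ThmTrap}(a), a positive multiple of $\iota(u^*)$ is an interpolant of $\cD_M$. The component of $w_t$ orthogonal to $\iota(V)$ never changes and does not affect any output. We ignore it and identify $V$ with $\iota(V)$. A step on the example $(x_i,0)$ belonging to $e\in\cE$ is the map
\begin{equation}\label{EqRelaxed}
w\mapsto(1-\lambda)w+\lambda\Pi_ew,\qquad\lambda=\eta_t\|x_i\|_2^2\in[0,1].
\end{equation}
We call a time $t$ \emph{active} if $\ip{w_t}{x_M}>0$. At all other times, drawing $(x_M,1)$ changes nothing.

\begin{proof}[Proof of Theorem \ref{ThmMain}(ii)]
By Theorem \ref{ThmTrap}(b), $w_0$ lies in the trap $K$. On $K$ we have $\ip{w}{x_M}\leq0$. As $K$ is convex and invariant, the steps \eqref{EqRelaxed} do not leave it. So no time is active.
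\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}(i)]
By assumption, $w_0\neq0$. A step on an example with label $0$ multiplies the norm by at least $1-\eta_t>0$. A step on $(x_M,1)$ at an active time leads to another active time. Hence $w_t\neq0$ for all $t$.

\emph{There are many active times.} By Theorem \ref{ThmTrap}(c), the trap is $\{0\}$. So every unit vector is mapped into $\{w:\ip{w}{x_M}>0\}$ by some finite sequence of projections. By continuity, compactness of the unit sphere and positive homogeneity, there are constants $p$ and $\chi>0$ with the following property. Every $w\neq0$ is mapped by some sequence of at most $p$ projections to a vector $w'$ with $\ip{w'}{x_M}\geq\chi\|w\|_2$.

Suppose that the example $(x_i,0)$ belonging to $e$ is drawn in consecutive steps whose sizes sum to at least $\Lambda$. By \eqref{EqRelaxed}, this maps $w$ to within $\exp(-\Lambda\|x_i\|_2^2)\|w\|_2$ of $\Pi_ew$. These steps do not increase the norm, and the projections are $1$-Lipschitz. So, for a sufficiently large constant $\Lambda$, at most $p$ such runs lead from any $w\neq0$ to an active time.

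Consider the time window $[r^2,(r+1)^2)$ as $r\to\infty$. Since $\eta_t\log t\to\infty$, one run takes $o(\log r)$ steps. We divide the window into at least $r/\log r$ blocks of length $o(\log r)$, each long enough for $p$ runs and one further step. Conditionally on the past, a block begins with the required draws, and thus contains an active time, with probability at least $r^{-o(1)}$. Hence the window contains no active time with probability at most $\exp(-r^{1-o(1)})$. By the Borel--Cantelli lemma, almost surely all but finitely many windows contain an active time. As $\eta_t\geq1/\log t$ for large $t$, we get
\begin{equation}\label{EqDiverge}
\sum_{t\text{ active}}\eta_t=\infty\qquad\text{almost surely.}
\end{equation}

\emph{Convergence.} Let $w^*$ be any interpolant, and let $i$ now range over all $k+1$ examples. We have $g_i(w)\ip{x_i}{w-w^*}\geq g_i(w)^2$. For label $1$ this is an equality, and for label $0$ it follows from $g_i\geq0$ and $\ip{x_i}{w^*}\leq0$. Since $\eta_t\|x_i\|_2^2\leq1$, it follows that
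\begin{equation}\label{EqFejer}
\|w_{t+1}-w^*\|_2^2\leq\|w_t-w^*\|_2^2-\eta_t\,g_{i_t}(w_t)^2 .
\end{equation}
Sum over $t$ and take expectations. Every example has positive probability, so $\sum_t\eta_t\sum_ig_i(w_t)^2<\infty$ almost surely. By \eqref{EqDiverge}, there is a sequence of active times along which all $g_i(w_t)$ tend to $0$. The iterates are bounded by \eqref{EqFejer}, so a subsequence converges to some $\bar w$. It satisfies $\ip{\bar w}{x_M}=1$ and $\ip{\bar w}{x_i}\leq0$ for $i\leq k$, so it is an interpolant. Applying \eqref{EqFejer} with $w^*=\bar w$ shows that $w_t\to\bar w$.
\end{proof}

\begin{remark}
The proof of (ii) uses only that the trap is convex and invariant. So, in the non-halting case, mini-batches, full-batch gradients, and any curriculum fail as well, for all step sizes in $[0,1]$.
\end{remark}

\subsection{Turing Undecidability}

Fix a rational vector $w^\circ\in U$ that is not orthogonal to all of $x_1,\ldots,x_k$. By the \emph{standard run} we mean SGD with initialization $w^\circ$, step size $\frac12$, and uniform sampling. Theorem \ref{ThmMain} and the undecidability of the halting problem give:

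\begin{corollary}
No Turing machine decides, upon input of $x\in\IQ^d$, whether the standard run on $\{(x_1,0),\ldots,(x_k,0),(x,1)\}$ learns with probability $1$ or with probability $0$. This holds under the promise that the data set is realizable and that one of the two cases occurs.
\end{corollary}

A special initialization is not needed.

\begin{corollary}\label{CrlGaussian}
For every $\gamma\in(0,1)$ there are $d'$ and $k'$ such that the following holds for uniform sampling, all admissible step sizes, and initialization $w_0\sim\mathcal N(0,\varsigma^2I)$ with any $\varsigma>0$. No Turing machine, upon input of a realizable data set of $k'$ examples in $\IQ^{d'}\times\{0,1\}$, distinguishes the case that SGD learns with probability $1$ from the case that it learns with probability at most $\gamma$.
\end{corollary}
\begin{proof}
The Gaussian measure $q$ of $U$ is positive. It does not depend on $\varsigma$, because $U$ is a cone. Choose $r$ with $(1-q)^r\leq\gamma$, and place $r$ copies of $\cD_M$ in orthogonal coordinate blocks of $\IR^{rd}$. The resulting data set is realizable. Each block performs SGD on $\cD_M$, except that it is idle when an example from another block is drawn. The proof of Theorem \ref{ThmMain} is unaffected by this, since each example of the block still has a fixed positive probability.

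If $M$ halts, all blocks learn almost surely. If $M$ does not halt, SGD fails as soon as one block is initialized in $U$. The blocks are initialized independently, so this has probability at least $1-\gamma$.
\end{proof}

Each step of SGD consumes one fresh sample. The next statement is thus about sample complexity as much as about running time. By comparison, a learner that uses linear programming needs only to see each of the $k+1$ examples once.

\begin{corollary}\label{CrlTime}
For every computable function $T:\IQ^d\to\mathbb N$, there is a machine $M$ such that the standard run learns $\cD_M$ almost surely, but outputs $0$ on $x_M$ with certainty at all times $t\leq T(x_M)$.
\end{corollary}
\begin{proof}
Otherwise, $M$ would halt iff some sequence of at most $T(x_M)$ draws leads to an active time. This can be checked by finitely many computations with rational numbers.
\end{proof}

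\subsection{G\"odel Undecidability}

As in \cite{Caro}, independence follows by encoding a search for contradictions.

\begin{corollary}\label{CrlGoedel}
Let $F$ be a consistent, recursively enumerable extension of ZFC. From an enumeration of its theorems one can compute a realizable data set on which the standard run learns with probability $0$, such that $F$ does not prove this.
\end{corollary}
\begin{proof}
Let $M$ enumerate the theorems of $F$ and halt when it finds a contradiction. It does not halt, so Theorem \ref{ThmMain}(ii) applies to $\cD_M$. All our choices are effective once the group in Theorem \ref{ThmBoone} is fixed. In particular, the conditions on $\varepsilon$ and $\delta$ can be checked by rational linear algebra. So the proof of Theorem \ref{ThmMain}(i), carried out in ZFC, shows for this specific data set that inconsistency of $F$ implies almost sure learning. A proof of failure in $F$ would therefore yield a proof in $F$ of the consistency of $F$. This contradicts Theorem \ref{ThmGoedel}.
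\end{proof}

\section{Conclusion and Open Questions}\label{SctConclusion}

Undecidability in learning does not require hypothesis classes that run programs. It occurs for one ReLU neuron trained by SGD on finitely many noiseless examples, a task that another algorithm solves in polynomial time. Convergence theorems for SGD with checkable assumptions on the data will therefore always miss some data sets on which SGD succeeds. Running SGD for a long time does not settle the matter either, since no computable waiting time separates a plateau from permanent failure.

The result is a worst-case statement in exact arithmetic. The dimension is fixed but very large, and we do not claim that failure persists when the data are perturbed. Success in the halting case relies on sampling with replacement, which eventually produces every finite sequence of examples. This leaves several questions:
\begin{itemize}
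\item Is the success of full-batch gradient descent, or of gradient flow, decidable for a single neuron?
\item Does undecidability persist under random reshuffling, or for step sizes that decay polynomially in $t$? Part (ii) of Theorem \ref{ThmMain} covers these cases, but part (i) does not.
\item What is the smallest dimension in which non-triviality of the trap is undecidable?
\item Does overparameterization restore decidability? For example, one may ask this for one hidden layer whose width is a fixed function of the number of examples.
\end{itemize}

\appendix
\section*{Appendix}

\section{Proofs}\label{AppProofs}

\begin{proof}[Proof of Proposition \ref{PrpWalks}]
\emph{A matrix group closed under transposition.} Take the presentation $\Gamma=\langle\gamma_1,\ldots,\gamma_p\mid\mathcal R\rangle$ and the words $\omega_M$ from Theorem \ref{ThmBoone}, and the matrices $X$ and $Y=X^\top$ from Theorem \ref{ThmSanov}. Identify the letter $\gamma_i$ with $X^iYX^{-i}$. Then $\gamma_i^\top=Y^{-i}XY^i$. When a reduced word in these $2p$ matrices is written in terms of $X$ and $Y$, the middle factors do not cancel. So they freely generate a group $\Phi$.

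We write $(g,g')$ for the block diagonal $4\times4$ matrix with blocks $g$ and $g'$. Following \cite{Mihailova}, let $H$ be the group generated by all $(\gamma_i,\gamma_i)$, all $(I,r)$ with $r\in\mathcal R$, and the transposes of these matrices. It is closed under transposition. Let $\Psi$ be the normal closure in $\Phi$ of the relators and their transposes. The two blocks of each element of $H$ agree modulo $\Psi$. Conjugation by the diagonal generators shows that $(I,g)\in H$ for all $g\in\Psi$. Hence $(I,g)\in H$ iff $g\in\Psi$.

The quotient $\Phi/\Psi$ is the free product of $\Gamma$ with a group generated by the $\gamma_i^\top$, so it contains $\Gamma$. Therefore, the integer matrix $g_M=(I,\omega_M)$ lies in $H$ iff $M$ halts.

\emph{Walks.} List the generators of $H$ and their inverses as $h_3,\ldots,h_m$. Put $g_{a1}=h_a$ and $g_{1a}=h_a^\top$ for $a\geq3$, and $g_{ab}=I$ for all other pairs $a\neq b$. The product of these labels along any walk lies in $H$. The closed walk $(1,a,2,1)$ has product $h_a$. So the products along closed walks are exactly the elements of $H$.

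\emph{Values.} Let $\pi(g)$ be the linear map $(T,t)\mapsto(gT,t)$ on $\IR^{4\times4}\oplus\IR=\IR^{17}$, and let $\widetilde W(g)=\pi(g)\otimes\pi(g)$. This is multiplicative in $g$, and $\widetilde W(g)^\top=\widetilde W(g^\top)$. Let $\tilde s=(I,1)\otimes(I,1)$. Compute an integer tensor $\tilde f_M$ whose inner product with $(T,t)\otimes(T,t)$ is the quadratic form $2\|T-tg_M\|_{\mathrm F}^2-t^2$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Then
\[
\tilde s^\top\widetilde W(g)\tilde f_M=2\|g^\top-g_M\|_{\mathrm F}^2-1 .
\]
For an integer matrix $g$, this is negative if $g^\top=g_M$ and positive otherwise. Since $H$ is closed under transposition and has more than one element, this gives property (c).

\emph{Normalization.} Let $n=2\cdot17^2$. Define $W_{ab}$, $s$ and $f_M$ as positive rational multiples of
\[
\begin{pmatrix}\widetilde W(g_{ab})&-\widetilde W(g_{ab})\\-\widetilde W(g_{ab})&\widetilde W(g_{ab})\end{pmatrix},\qquad\begin{pmatrix}\tilde s\\-\tilde s\end{pmatrix},\qquad\begin{pmatrix}\tilde f_M\\-\tilde f_M\end{pmatrix},
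\]
with one common factor for all the matrices. For sufficiently small factors, (a) and (b) hold. The value of each closed walk is multiplied by a positive number, so (c) is preserved.
\end{proof}

\section{Word Problems and Incompleteness}\label{AppFacts}

We use three classical results. The first is the Novikov--Boone theorem, in the form obtained by applying Boone's construction to a universal Turing machine.

\begin{theorem}[see {\cite[Chapter 12]{Rotman}}]\label{ThmBoone}
There are a finitely presented group $\Gamma$ and a computable map from Turing machines $M$ to words $\omega_M$ in its generators such that $\omega_M=1$ in $\Gamma$ iff $M$ halts on the empty input.
\end{theorem}

\begin{theorem}[\cite{Sanov}]\label{ThmSanov}
The matrices $X=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $Y=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a subgroup of $\mathrm{SL}_2(\IZ)$.
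\end{theorem}

\begin{theorem}[Second incompleteness theorem \cite{Goedel}]\label{ThmGoedel}
No consistent, recursively enumerable extension of ZFC proves its own consistency.
\end{theorem}

\end{document}
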